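# Understanding Depth in Bayesian Neural Networks at the Posterior Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian weight priors, the units in layer $L$ of a neural network are sub-Weibull with tail parameter $L/2$. This has been read as a sparsity penalty that strengthens with depth. We determine its effect on the full posterior. Consider a leaky ReLU network with $L$ layers, $d$ training inputs, $d$ outputs and width of order $d$, and a target of rank one. With the best prior variances, posterior draws recover the target at a sample size of order $d^{1+1/L}$, and the posterior mean at order $d^{1+1/(2L-1)}$. No hyperprior on the variances does better. Every added layer therefore gains a polynomial factor, although two layers already represent the target. For linear networks we obtain the exact order of both risks in terms of depth, width, rank and sample size.

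## 1. Introduction

Depth is usually justified by expressive power. In a Bayesian neural network it also changes the prior, and so it may help even when a shallow network can represent the truth. This paper measures that second effect.

Let the columns of a matrix $X$ be $d$ inputs. The units of layer $\ell$, evaluated on all inputs, form the matrices
$$G^{(\ell)}=W^{(\ell)}h^{(\ell-1)}+b^{(\ell)}\mathbf 1^\top,\qquad h^{(\ell)}=\phi(G^{(\ell)}),\qquad h^{(0)}=X. \tag{1}$$
Vladimirova et al. (2019) showed that, with Gaussian weights, each entry of $G^{(\ell)}$ has optimal sub-Weibull parameter $\theta=\ell/2$. They interpreted this as an $\mathcal L^{2/\ell}$ penalty on the units. Their interpretation is heuristic and concerns the posterior mode. They left open both the joint law of the units and the consequences for the full posterior.

Marginal tails cannot settle the second question. A prior that adapts to sparse structure must let a few directions be large while keeping all others small. We show that depth helps with the first requirement, and that a leaky ReLU network can meet the second only by lowering its overall variance. The balance between the two has an exact exponent.

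**Contributions.**

(i) Theorem 3.1 gives matching upper and lower bounds on the sample complexity of the ordinary, untempered posterior at every depth. At width of order $d$, the excess over the optimal sample size is $d^{1/(2\theta)}$ for draws and $d^{1/(4\theta-1)}$ for the mean, where $\theta=L/2$.

(ii) Theorems 3.2 and 3.3 concern the joint law of the units. The first gives sub-Weibull bounds for whole layers. The second shows that the prior has no spike near zero, at any scale.

(iii) Proposition 4.1 identifies a regime in which the full posterior of a linear network does minimize an $\mathcal L^{2/L}$-penalized loss. The penalty acts on singular values.

Section 2 reviews earlier work, Section 3 contains the theorems and their proofs, and Section 4 returns to the penalty. Three lemmas are proved in Appendix A.

## 2. Related work

The marginal law of a unit was refined by Vladimirova et al. (2021) and computed exactly by Zavatone-Veth and Pehlevan (2021) and Noci et al. (2021). On the posterior side, Aitchison (2020) and Pleiss and Cunningham (2021) argued that large width removes adaptivity. Hanin and Zlokapa (2023) solved deep linear networks with one output and showed that depth improves the evidence. Rubin et al. (2025) bound sample complexity from below by prior large deviations, which they estimate heuristically for deep networks. These works do not give matching bounds that separate consecutive depths.

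Weight decay in a deep linear network is known to induce a Schatten penalty (Dai et al., 2021), and Jacot (2023) studies the nonlinear analogue. For norm-regularized point estimators, Parkinson et al. (2024) separate depths two and three in sample complexity, using targets that are costly to represent at depth two. Our targets are easy to represent at every depth $L\ge2$.

The closest statistical antecedent is the theorem of Castillo et al. (2015) that the Laplace posterior can fail where the Lasso succeeds. Agapiou et al. (2026) show that contraction rates for independent $p$-exponential coefficients improve as $p$ decreases. Alquier (2013) obtains upper bounds for low-rank estimation using a separate random scale for each factor. Here the tails come from depth alone and the units are dependent. We use the evidence-and-test method of Ghosal et al. (2000), and the comparison of prior masses that Castillo (2008) used for lower bounds.

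## 3. Every layer lowers the sample complexity

### 3.1. Assumptions on the network and the data

Fix $L\ge2$, $\kappa\ge2$ and $\alpha\in(0,1]$, and let $\phi(z)=\max(z,\alpha z)$. The case $\alpha=1$ is a linear network. Constants $c,C>0$ depend only on $(L,\kappa,\alpha)$ and may change between lines, and $d$ is always sufficiently large. We write $s_j$ for the $j$-th singular value and $\|\cdot\|_q$ for the Schatten norm. Thus $\|\cdot\|=\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the operator norm.

The $d$ inputs are unit vectors, and the eigenvalues of $\Gamma=X^\top X$ lie in $[1/\kappa,\kappa]$. Examples are one-hot inputs and, with high probability, random unit vectors in $\mathbb R^{2d}$. Only $\Gamma$ affects the law of the units, so we take $X=\Gamma^{1/2}$. There are $L-1$ hidden layers of width $H\ge2d$, and $d$ outputs. The network computes $F=G^{(L)}\in\mathbb R^{d\times d}$.

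The weights and biases of layer $\ell$ are independent centered Gaussians with standard deviations $\sigma_\ell\in(0,d^\kappa]$ and $\beta_\ell\in[0,d^\kappa]$. Let $\mathcal P_L$ consist of these priors and all their mixtures over $(\sigma_\ell,\beta_\ell)_{\ell\le L}$. The prior may depend on the sample size.

We observe $n$ independent copies of a target $F^*$, each with standard Gaussian noise added to every entry. The target belongs to
$$\mathcal F_r=\{F^*:\operatorname{rank}F^*\le r,\ \|F^*\|\le1\}.$$
The minimax risk on $\mathcal F_r$ has order $\min(1,rd/n)$. Let $\Pi$ be the posterior and $\hat F$ its mean.

**Definition 3.1** (Best risks at depth $L$). The risks of a posterior draw and of the posterior mean are
$$\mathcal R_1=\inf_{\pi\in\mathcal P_L}\sup_{F^*\in\mathcal F_r}\mathbb E\!\int\|F-F^*\|^2d\Pi,\qquad \mathcal R_2=\inf_{\pi\in\mathcal P_L}\sup_{F^*\in\mathcal F_r}\mathbb E\|\hat F-F^*\|^2 .$$

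### 3.2. Main theorem

**Theorem 3.1** (Depth hierarchy). *Suppose $rH\le d^{2-1/\kappa}$ and $1\le n\le d^\kappa$. Set*
$$n_1=rH\Big(\frac{d^2}{rH}\Big)^{1/L},\qquad n_2=rH\Big(\frac{d^2}{rH}\Big)^{1/(2L-1)}.$$
*For $a=1,2$ the following hold.*

*(i) For every $\alpha\in(0,1]$ and $r\le\kappa$,*
$$c\min(1,n_a/n)\le\mathcal R_a\le C(n_a/n)^{1/6}.$$

*(ii) For $\alpha=1$ and every $r$,*
$$c\min(1,n_a/n)\le\mathcal R_a\le C\min(1,n_a/n).$$

*In both cases, the sample size needed to reach a small fixed risk has exact order $n_a$. The upper bounds use Gaussian priors with fixed variances.*

**Proof.** We use Theorems 3.2 and 3.3 below and the lemmas of Appendix A.

*Step 1: Reduction.* Put $M=\sqrt nF$ and $M^*=\sqrt nF^*$. By sufficiency we observe $Y=M^*+Z$ with $Z$ standard Gaussian. Risks in this scale are $n$ times the original ones. Define $\lambda$ and $t$ by
$$n\sigma_1^2\cdots\sigma_L^2=\lambda^{-(L-1)},\qquad t=(H/\lambda)^{L-1}.$$
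By homogeneity, $M=\lambda^{-(L-1)/2}G^{(L)}$ for a network with standard Gaussian weights and rescaled biases. From now on (1) refers to that network.

The proof will show that the prior's background costs $t^ad^2$, and that signals of energy much below $r\lambda$ are ignored. These two quantities are equal at $\lambda=n_a/r$. Let $t_a$ be the corresponding value of $t$. Then
$$t_a^ad^2=n_a,\qquad t_a\to0,\qquad rH\log d=o(n_a). \tag{2}$$

Given the hyperparameters and hidden layers, the rows of $M$ are independent $\mathcal N(0,K)$ for some matrix $K$. With $P=I-\mathbf 1\mathbf 1^\top/d$,
$$PKP=\lambda^{-(L-1)}(h^{(L-1)}P)^\top h^{(L-1)}P. \tag{3}$$
The eigenvalues of $PKP$ on $\mathbf 1^\perp$ interlace those of $K$. Put $S=K(I+K)^{-1}$. The conditional posterior of $M$ is Gaussian, with mean $YS$ and independent rows of covariance $S$. In particular $\hat M=Y\bar S$, where $\bar S=\int S\,d\Pi$ and $0\preceq\bar S\preceq I$.

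Let $m=\int\exp(\langle Z,M-M^*\rangle-\frac12\|M-M^*\|^2)\,d\pi$ be the evidence. For a parameter event $A$, a data event $\mathcal A$ and a number $p$, Bayes' formula and Fubini's theorem give
$$\mathbb E\,\Pi(A)\le\mathbb P(Y\notin\mathcal A)+\mathbb P(m<e^{-p})+e^p\int_A\mathbb P_M(Y\in\mathcal A)\,d\pi. \tag{4}$$
Here $\mathbb P_M$ is the law of the data when the truth is $M$.

*Step 2: Lower bounds.* If $\alpha<1$, take $r=1$, which changes $n_a$ by a bounded factor.

The class contains a ball of radius $\sqrt n$ in a subspace of dimension $rd$. The standard minimax bound $c\min(n,rd)$ for such a ball settles the case $n\le64rd$.

Otherwise, let $\varepsilon$ be a small constant and put $N=\min(n,\varepsilon^3n_a)$. By (2), $N\ge64rd$. Take
$$M^*=\sqrt{N/r}\,UV^\top,$$
where $U$ and $V$ have $r$ orthonormal columns and $V^\top\mathbf 1=0$. We show that the risk at $M^*$ exceeds $N/16$ for every $\pi\in\mathcal P_L$.

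Let $\pi_-$ and $\pi_+$ be $\pi$ conditioned on $t\le\varepsilon t_a$ and on $t>\varepsilon t_a$, omitting a part of mass zero. Their posteriors satisfy $\Pi=(1-w)\Pi_-+w\Pi_+$ for a data-dependent weight $w$. In this step we use (4) with $\mathcal A$ the whole space.

*Small variances ignore the signal.* Apply Theorem 3.2 with $R^2=H$. By (3), with $\pi_-$-probability at least $1/2$,
$$\|PKP\|^2\le C\varepsilon^2t_a^2d,\qquad\|K\|_\infty\le d^C.$$
The second bound follows from Markov's inequality and the caps on $n$ and the variances. By interlacing, Lemma A.1 applies with $Q_0=E_0=N$ and $D_0=C(d\log d+\varepsilon^2t_a^2d^2)$. So the evidence of $\pi_-$ is at least $e^{-C\varepsilon^2n_a}$ with probability $1-o(1)$.

Now apply Theorem 3.2 with $R^2=c_1n_a$, where $c_1$ is small and independent of $\varepsilon$. Under $\pi_-$ we have $\lambda\ge n_a/r$. Outside an event of prior probability $Ce^{-R^2}$, the $j$-th eigenvalue of $PKP$ is therefore at most
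$$C\big((H+R^2/j)/\lambda\big)^{L-1}\le1/16\qquad\text{for }r/16<j\le r.$$
For $\alpha<1$ only $j=1$ occurs, and this is the operator norm bound. For unit $v$ we have $v^\top Sv\le\min(1,v^\top Kv)$. Summing over an eigenbasis of $V^\top KV$ gives $\operatorname{tr}V^\top SV\le r/8$. For small $\varepsilon$, (4) yields
$$\mathbb E\,\Pi_-(\operatorname{tr}V^\top SV>r/8)=o(1). \tag{5}$$

*Large variances leave a large background.* Put $\rho^2=c_2\varepsilon t_ad^2$, with $c_2$ small and independent of $\varepsilon$. Theorem 3.3, integrated over the hyperparameters, gives
$$\pi_+(\|M\|\le\rho)\le e^{-cd^2}\pi_+(\|M\|\le C\rho).$$
Jensen's inequality on the larger ball shows that, with probability $1-o(1)$, the evidence of $\pi_+$ is at least $\pi_+(\|M\|\le C\rho)\,e^{-C(\rho^2+N+d)}$. Since $\rho^2+N=o(d^2)$, (4) yields
$$\mathbb E\,\Pi_+(\|M\|\le\rho)=o(1). \tag{6}$$

*Combining the two.* Suppose the risk under consideration is at most $N/16$. For either value of $a$, this implies $\mathbb E\|\hat M-M^*\|^2\le N/16$, and hence $\mathbb E\langle\hat M,M^*\rangle\ge3N/4$. On the other hand,
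$$\langle\hat M,M^*\rangle\le\frac Nr\operatorname{tr}V^\top\bar SV+\sqrt N\,\|U^\top Z\|.$$
By (5) and $N\ge64rd$, the right side has expectation at most $N(1/4+\mathbb Ew+o(1))$. So $\mathbb Ew\ge1/2-o(1)$, and (6) gives
$$\mathbb E\!\int\|M\|^2d\Pi\ge c_2\varepsilon t_ad^2/3. \tag{7}$$

For $a=1$, the left side is at most $3N\le3\varepsilon^3t_1d^2$. This is a contradiction for small $\varepsilon$.

For $a=2$, the divergence of $Y\mapsto\hat M$ equals the total posterior variance. Gaussian integration by parts gives
$$\mathbb E\!\int\|M-\hat M\|^2d\Pi=\mathbb E\langle\hat M-M^*,Z\rangle\le d\sqrt N/4.$$
The left side of (7) is then at most $3N+d\sqrt N/4\le4\varepsilon^{3/2}t_2d^2$, again a contradiction. Both lower bounds follow.

*Step 3: Preparation for the upper bounds.* For $n<n_a$, zero biases and sufficiently small weight variances give risk at most $2$ in the original scale. Assume $n\ge n_a$. We use no biases and choose $\lambda\ge n_a/r$, so that $t^2d^2\le t^ad^2\le n_a$. Define
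$$\operatorname{pen}(M)=\frac{L\lambda}2\sum_j\Big(\frac{s_j(MX^{-1})^2}{\lambda}\Big)^{1/L}. \tag{8}$$

Let $U$ have $r$ orthonormal columns whose span contains the columns of $M^*$, and put $\delta=\|U^\top(M-M^*)\|$. The part of $Y$ orthogonal to $U$ is pure noise. By the conditional Gaussian formulas and Jensen's inequality, the risk of type $a$ is at most
$$\mathbb E\!\int\big(\delta^2+(\|Z\|_\infty^2+d)\operatorname{tr}S^a\big)\,d\Pi. \tag{9}$$
We have $\mathbb E\|Z\|_\infty^2\le Cd$. Under the joint law of the data and a posterior draw, the integrand has second moment at most $d^C$. Events of probability $O(e^{-d})$ under that law therefore contribute $o(1)$.

In (4), take $\mathcal A=\{\|U^\top(Y-M^*)\|\le3\sqrt{rd}\}$. Then $\mathbb P(Y\notin\mathcal A)\le e^{-d}$. Projecting on the direction of $U^\top(M-M^*)$ shows that, for $0<\zeta<1$,
$$\mathbb P_M(Y\in\mathcal A)\le e^{-(\delta-3\sqrt{rd})_+^2/2}\le e^{-(1-\zeta)\delta^2/2+5rd/\zeta}. \tag{10}$$
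We take $\zeta=1/2$ in the rest of this proof.

*Step 4: Upper bound in (i).* Put $y=(n/n_a)^{1/3}$ and $\lambda=n/y$. Since $r\le\kappa$, we have $\operatorname{pen}(M^*)\le C\lambda y^{1/L}$. Lemma A.2(a) allows $p=C\lambda y^{1/L}$ in (4).

Let $R^2$ be a large constant multiple of $p$. By (4) and (10), outside an event of joint probability $O(e^{-d})$, we have $\delta^2\le R^2$ and the bounds of Theorem 3.2 hold. The bound with $q=2a$, together with (3) and interlacing, gives
$$\operatorname{tr}S^a\le1+Ct^ad+C(R^2/\lambda)^{a(L-1)}\le C(t^ad+y^2).$$
So (9) is at most $C(\lambda y^{1/2}+n_a+dy^2)\le Cny^{-1/2}$. This proves (i).

*Step 5: Upper bound in (ii).* Take $\lambda=n_a/r$. Lemma A.2(b) allows $p=\operatorname{pen}(M^*)+Cn_a$. The term $\operatorname{pen}(M^*)$ can be much larger than $n_a$, so we must cancel it exactly.

Set $U_L=U$. For $\ell=L,\dots,1$, let $A_\ell=U_\ell^\top W^{(\ell)}$, and let $U_{\ell-1}$ be an orthonormal basis of the row space of $A_\ell$. Let $\tilde W_\ell=(U_\ell^\perp)^\top W^{(\ell)}$ collect the complementary rows. By rotation invariance, all the $A_\ell$ and $\tilde W_\ell$ are independent standard Gaussian matrices under $\pi$. Moreover,
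$$U^\top W^{(L)}\cdots W^{(1)}=(A_LU_{L-1})\cdots(A_2U_1)A_1,$$
so $\delta$ depends only on the $A_\ell$. Hölder's inequality for Schatten norms and the AM–GM inequality give
$$\operatorname{pen}(U^\top M)\le\Xi:=\tfrac12\sum_\ell\|A_\ell\|^2,\qquad\mathbb E_\pi e^{\vartheta\Xi}\le(1-\vartheta)^{-LrH/2}\quad(0<\vartheta<1). \tag{11}$$

For $q\le1$, the function $\|\cdot\|_q^q$ is subadditive (Rotfel'd, 1967). Combining this with Young's inequality, applied to $r$ singular values,
$$\operatorname{pen}(M^*)\le\Xi+\operatorname{pen}(U^\top(M-M^*))\le\Xi+\delta^2/8+Cr\lambda.$$
Take $1-\vartheta=1/(2+\operatorname{pen}(M^*))\ge d^{-C}$. By (2) and (11),
$$\mathbb E_\pi e^{-\delta^2/8}\le\mathbb E_\pi e^{-\vartheta\delta^2/8}\le e^{-\operatorname{pen}(M^*)+Cn_a}.$$

Let $A$ be the event that $\delta^2>R^2$ or that some $\tilde W_\ell$ violates (12) below. By independence,
$$e^{p+10rd}\int_Ae^{-\delta^2/4}d\pi\le e^{Cn_a}\big(e^{-R^2/8}+Le^{-R^2}\big).$$
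This is at most $e^{-d}$ when $R^2$ is a large multiple of $n_a$.

Outside $A$, we have $s_{j+r}(W^{(\ell)})\le3\sqrt H+2R/\sqrt j$ for all $j$ and $\ell$. So all but $Cn_a/H$ eigenvalues of $K$ are at most $Ct$. Hence $d\operatorname{tr}S^a\le C(dn_a/H+t^ad^2)\le Cn_a$, and (9) is at most $Cn_a$. ∎

**Remark 3.1.** Width and depth act in opposite directions. The sample size $n_1=(rH)^{1-1/L}(d^2)^{1/L}$ is a weighted geometric mean. Depth moves it towards $rH$. Width moves it towards $d^2$, which is what a Gaussian process prior needs, since its posterior mean is linear in the data.

**Remark 3.2.** The proof of the upper bound in (i) also covers ReLU, that is $\alpha=0$. The lower bound is not proved for ReLU, and Theorem 3.3 is false there. With a large bias variance, a whole ReLU layer is switched off with probability at least $4^{-H}$. If $\beta_L=0$, this puts an atom at zero. Nagayasu and Watanabe (2023) exploit such inactive units. They are a source of sparsity separate from heavy tails.

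### 3.3. Intermediate theorems

In this section the weights are standard Gaussian and the bias variances are arbitrary.

**Theorem 3.2** (Sub-Weibull layers). *Let $R^2\ge H\ge d$. With probability at least $1-Ce^{-R^2}$, for all $\ell<L$ and $q\in\{2,4,\infty\}$,*
$$\|h^{(\ell)}P\|_q\le C\big(d^{1/q}H^{\ell/2}+R^\ell\big).$$
*If $\alpha=1$, then also $s_j(h^{(\ell)}P)\le C(\sqrt H+R/\sqrt j)^\ell$ for every $j$.*

**Proof.** Let $W$ be a standard Gaussian matrix with at most $H$ rows and columns. Its Frobenius distance to the set $\{\|\cdot\|_\infty\le3\sqrt H\}$ is 1-Lipschitz and has median zero. So, with probability at least $1-e^{-R^2}$,
$$\sum_j\big(s_j(W)-3\sqrt H\big)_+^2\le2R^2. \tag{12}$$
For $\alpha=1$ we have $h^{(\ell)}P=W^{(\ell)}\cdots W^{(1)}XP$. The last claim then follows from $s_j(W^{(\ell)}\cdots W^{(1)})\le\prod_is_{\lceil j/\ell\rceil}(W^{(i)})$.

For general $\alpha$, condition on the biases and on matrices $W^{(2)},\dots,W^{(\ell)}$ that satisfy (12). Column $j$ of $h=h^{(\ell)}$ is $\Psi(W^{(1)}x_j)$ for a fixed piecewise affine map $\Psi$. Every Jacobian $J$ of $\Psi$ is a product of the conditioned matrices and diagonal contractions. Hölder's inequality, with exponent $q(\ell-1)$ on each matrix, gives
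$$\|J\|_q\le C\big(H^{(\ell-1)/2+1/q}+R^{\ell-1}\big).$$
This bound is immediate for $\ell=1$.

In particular, $W^{(1)}\mapsto hP$ is $CR^{\ell-1}$-Lipschitz. By Gaussian concentration it suffices to bound $\mathbb E\|hP\|_q$. The columns of $h$ have the same law, so $\mathbb E[hP]=0$.

For $q=\infty$, each form $u^\top hPv$ with unit $u,v$ is centered and sub-Gaussian with constant $CR^{\ell-1}$. A net argument gives $\mathbb E\|hP\|_\infty\le CR^{\ell-1}\sqrt H$.

For $q=2,4$, we use the Maurey–Pisier inequality (Pisier, 1986). For a Lipschitz map $f$, a convex function $\Phi$ and independent standard Gaussians $W,W'$, it states that
$$\mathbb E\,\Phi(f(W)-\mathbb Ef)\le\mathbb E\,\Phi\big(\tfrac\pi2Df(W)W'\big).$$
Here the derivative has columns $J_jW'x_j$. Since $\Gamma\preceq\kappa I$, convexity lets us replace the vectors $W'x_j$ by independent $\mathcal N(0,\kappa I)$ vectors. Using $d\le H\le R^2$,
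$$\mathbb E\|hP\|_2^2\le C\,\mathbb E\sum_j\|J_j\|^2\le C(dH^\ell+R^{2\ell}),$$
$$\mathbb E\|hP\|_4^4\le C\,\mathbb E\Big[\sum_{i\ne j}\|J_i\|_4^2\|J_j\|_4^2+\sum_j\|J_j\|^4\Big]\le C(dH^{2\ell}+R^{4\ell}).\qquad∎$$

The next theorem compares two probabilities that may both be extremely small. An absolute bound would not suffice, because with large prior variances the posterior lives on very rare prior events.

**Theorem 3.3** (No spike at any scale). *Let $H\ge2d$. For every $0<\rho\le c\,dH^{(L-1)/2}$,*
$$\mathbb P(\|G^{(L)}\|\le\rho)\le e^{-cd^2}\,\mathbb P(\|G^{(L)}\|\le C\rho).$$

**Proof.** A very small output forces some layer to lose many directions. We add noise to every layer and show that the resulting configurations have much more prior mass.

Given the previous layer, the rows of $G^{(\ell)}$ are independent $\mathcal N(0,K_{\ell-1})$, where
$$K_\ell=h^{(\ell)\top}h^{(\ell)}+\beta_{\ell+1}^2\mathbf 1\mathbf 1^\top.$$
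Let $\gamma=1/(12L)$, and let $u\in(0,1)$ be a small constant chosen last. Until then, constants do not depend on $u$. Define $\eta_\ell=\eta_1H^{(\ell-1)/2}$ by the requirement $\rho=u^Ld\,\eta_L$. We may assume $\rho\le u^L\kappa^{-1/2}dH^{(L-1)/2}$, so that $K_0\succeq\eta_1^2I$.

Call $K_\ell$ *thick* if at least $\gamma^\ell d$ of its eigenvalues are at least $u^{2\ell}\eta_{\ell+1}^2$. Then $K_0$ is thick. For $1\le\ell<L$, let $E_\ell$ be the event that $K_{\ell-1}$ is thick and $K_\ell$ is not. Either $K_{L-1}$ is thick or some $E_\ell$ occurs. Write $B=\{\|G^{(L)}\|\le\rho\}$.

*1. The last covariance is thick.* Condition on $K_{L-1}$ and diagonalize it. At least $\gamma^{L-1}d^2$ independent coordinates of $G^{(L)}$ have variance at least $u^{2L-2}\eta_L^2$. Doubling these coordinates maps the ball of radius $\rho$ into the ball of radius $2\rho$. It multiplies volume by at least $2^{\gamma^{L-1}d^2}$ and the density by at least $e^{-3u^2d^2/2}$. For small $u$, this part of $B$ has probability at most $e^{-cd^2}\mathbb P(\|G^{(L)}\|\le2\rho)$.

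*2. Adding noise.* Write $h_i=h^{(i)}$ for $i<L$ and $h_L=G^{(L)}$. Put $h_i'=h_i+\eta_iZ_i$, with independent standard Gaussian matrices $Z_i$. Define $K_i'$ from $h_i'$ as $K_i$ is defined from $h_i$, and put $K_0'=K_0$.

For $i<L$, let $\mathcal G_i$ be the event that $\|Z_i\|_\infty\le3\sqrt H$ and
$$c_0(K_i+\eta_{i+1}^2I)\preceq K_i'\preceq10(K_i+\eta_{i+1}^2I), \tag{13}$$
with $c_0\le1/2$ from Lemma A.3. Let $\mathcal G_L=\{\|Z_L\|\le2d\}$. Given the network, these events are independent and each has probability at least $1/2$. Relation (13) also holds for $i=0$. On $B\cap\mathcal G_L$ we have $\|h_L'\|\le3u^{-L}\rho$.

*3. One layer.* Fix a hidden layer $i$ and a value $h'$ of $h_i'$. Write $G'=\phi^{-1}(h')$, $\eta=\eta_i$, $K=K_{i-1}$ and $K'=K'_{i-1}$, and assume (13) for $i-1$. Let $p_\Sigma$ be the density of $H$ independent $\mathcal N(0,\Sigma)$ rows, and let $G$ have independent $\mathcal N(0,K)$ rows. Since $\|h'-\phi(G)\|\ge\alpha\|G'-G\|$,
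$$\mathbb E\,p_{\eta^2I}(h'-\phi(G))\le\alpha^{-Hd}p_{K+\eta^2\alpha^{-2}I}(G')\le C^{Hd}p_{\Lambda K'}(G'), \tag{14}$$
where $\Lambda=1/(c_0\alpha^2)$. The same bound holds with $2\Lambda$ in place of $\Lambda$. It also holds for the output layer, with $d$ rows and the identity in place of $\phi$.

*4. The layer that collapses.* Now let $i=\ell$ and let $K$ be thick. Let $\mathcal I$ be the expectation in (14), restricted to the event that $\mathcal G_\ell$ holds and $K_\ell$ is not thick. Put $\omega=u^\ell$.

On this event, $\phi(G)$ lies within $3\eta\sqrt{Hd}$ of $h'$, and within $\omega\eta\sqrt{Hd}$ of a matrix of rank at most $\gamma^\ell d$. Any two such low-rank matrices differ by a matrix of rank at most $2\gamma^\ell d$ and norm at most $8\eta\sqrt{Hd}$.

The $H\times d$ matrices of rank at most $k$ and unit norm have an $\epsilon$-net of size $(9/\epsilon)^{k(H+d+1)}$ (Candès and Plan, 2011, Lemma 3.1). Since $\phi^{-1}$ is Lipschitz, $G$ lies in one of at most $(C/\omega)^{6\gamma^\ell Hd}$ balls of radius $C\omega\eta\sqrt{Hd}$. By Anderson's inequality and Markov's inequality, each ball has probability at most
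$$C^{Hd}\,\mathbb E\,e^{-\|G\|^2/(2\omega^2\eta^2)}=C^{Hd}\det\big(I+K/(\omega\eta)^2\big)^{-H/2}.$$

The ratio $(1+x/\omega^2)/(1+x)$ is at least 1 for $x\ge0$, and at least $u^{-2}/2$ for $x\ge u^{2\ell-2}$. Apply this to the eigenvalues of $K/\eta^2$, using thickness, and bound $p_{\eta^2I}$ by $\eta^{-Hd}$. This gives
$$\mathcal I\le C^{Hd}u^{(\gamma^{\ell-1}-6\ell\gamma^\ell)Hd}\det(K+\eta^2I)^{-H/2}\le C^{Hd}u^{\gamma^LHd}\det(K')^{-H/2}.$$
The geometric mean of this bound and (14) is
$$\mathcal I\le C^{Hd}u^{\gamma^LHd/2}\,p_{2\Lambda K'}(G'). \tag{15}$$

*5. All layers.* Consider the density of $(h_1',\dots,h_L')$ restricted to $E_\ell\cap\bigcap_i\mathcal G_i$. Integrate out $h_L,\dots,h_1$ in this order, using (15) at layer $\ell$ and (14) elsewhere. Each bound depends only on primed variables, and the Jacobian of $\phi^{-1}$ is at least 1. The density is therefore at most $C^{Hd}u^{\gamma^LHd/2}$ times the density of the layers of a network in which every variance is multiplied by $2\Lambda$.

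By homogeneity, the output of that network is $(2\Lambda)^{L/2}$ times the output of a network with standard weights and bias variances $(2\Lambda)^{1-i}\beta_i^2$. The law of these biases has density at most $C^H$ with respect to the original one. Hence
$$2^{-L}\,\mathbb P(B\cap E_\ell)\le C^{Hd}u^{\gamma^LHd/2}\,\mathbb P(\|G^{(L)}\|\le3u^{-L}\rho).$$
Choose $u$ small, sum over $\ell$, and add the bound from part 1. ∎

## 4. Regularization in the full posterior

In this section $\alpha=1$, $\Gamma=I$, and there are no biases. We keep the notation of Step 1.

### 4.1. The mode shows no hierarchy

The posterior mode of the weights gives a minimizer of $\frac12\|Y-M\|^2+\operatorname{pen}(M)$, with the penalty (8) (Dai et al., 2021). This estimator thresholds the singular values of $Y$ at a level of order $\sqrt\lambda$, and moves each by $O(\sqrt\lambda)$.

Take $\lambda$ to be a large multiple of $d$. With high probability the estimator has rank at most $r$ and operator norm error $O(\sqrt d)$. So it attains the minimax order at every $L\ge2$, as is familiar for Schatten penalties (Rohde and Tsybakov, 2011). Table 1 compares it with the mean and with draws.

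| Layers | Tail parameter | Penalty on singular values | Mode | Mean | Draw |
|---|---|---|---|---|---|
| $1$ | $1/2$ | $\mathcal L^2$ | $d^2$ | $d^2$ | $d^2$ |
| $2$ | $1$ | $\mathcal L^1$ | $d$ | $d^{4/3}$ | $d^{3/2}$ |
| $3$ | $3/2$ | $\mathcal L^{2/3}$ | $d$ | $d^{6/5}$ | $d^{4/3}$ |
| $L$ | $L/2$ | $\mathcal L^{2/L}$ | $d$ | $d^{1+1/(2L-1)}$ | $d^{1+1/L}$ |

*Table 1. Sample complexity for a rank-one target at width $2d$, with the best variances for each entry. The first row is ridge regression. The last two columns also hold for leaky ReLU networks.*

### 4.2. When the posterior follows the penalty

Once the background is negligible, the penalty describes the whole posterior, including its constant.

**Proposition 4.1.** *Let $rH\le d^{2-1/\kappa}$, $\lambda\le d^\kappa$ and $r\lambda/n_1\to\infty$. Suppose $\operatorname{rank}M^*\le r$ and $\|M^*\|^2=O(r\lambda)$. Put*
$$\mathcal J(T)=\tfrac12\|T-M^*\|^2+\operatorname{pen}(T).$$
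*For every $\xi>0$, with probability tending to one, a posterior draw $M$ admits a matrix $T$ of rank at most $r$ such that*
$$\|M-T\|^2\le\xi r\lambda,\qquad\mathcal J(T)\le\min\mathcal J+\xi r\lambda.$$

**Proof.** Take $U$ as in Step 3 and $T=UU^\top M$. Projection on $U$ does not increase $\mathcal J$, so the minimum $\mathcal J_*=O(r\lambda)$ is attained at rank at most $r$. Lemma A.2(c) allows $p=\mathcal J_*+o(r\lambda)$ in (4).

On the event $A=\{\mathcal J(T)>\mathcal J_*+\xi r\lambda\}$, (11) gives $\delta^2/2\ge\mathcal J_*+\xi r\lambda-\Xi$. By (10) and (11), the last term in (4) is at most
$$\exp\big(\zeta\mathcal J_*-(1-\zeta)\xi r\lambda+o(r\lambda)\big).$$
This tends to zero for a small fixed $\zeta$.

Next, let $R^2$ be a large multiple of $r\lambda$. By (4), the singular value bounds of Theorem 3.2 hold with posterior probability tending to one. They give $\operatorname{tr}S\le C(td+r\log d)$. Given the data and the hidden layers, the mean of $\|M-T\|^2$ is at most $(\|Z\|_\infty^2+d)\operatorname{tr}S$. This is $o(r\lambda)$ with probability tending to one, and Markov's inequality completes the proof. ∎

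## 5. Conclusion and future work

The heavy tails of deep units have an exact statistical value. For low-rank targets, the tail parameter determines the exponent of the sample complexity, and each layer improves it. The mode does not show this effect, because it does not pay for the background that the prior spreads over the remaining directions.

Several questions remain. For nonlinear networks we located the critical sample size at bounded rank, but not the exact decay of the risk beyond it. At growing rank, nonlinear networks might beat the linear formula by passing information through a narrow bottleneck, as in Jacot (2023). For ReLU, the interaction between tails and inactive units is open. Finally, our setting has a well-conditioned fixed design and many outputs, and we have not studied prediction at new inputs.

## A. Additional technical results

Put $\psi(x)=\log(1+x)-x/(1+x)$. This function is increasing on $[0,\infty)$ and satisfies
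$$\tfrac12\big(x/(1+x)\big)^2\le\psi(x)\le\min\big(x^2/2,\log(1+x)\big).$$

**Lemma A.1** (Evidence). *Suppose that, on an event $\mathcal E$ determined by the hyperparameters and hidden layers,*
$$Q:=\operatorname{tr}M^*(I-S)M^{*\top}\le Q_0,\qquad\|M^*(I-S)\|^2\le E_0,\qquad d\operatorname{tr}\psi(K)\le D_0.$$
*One may always take $E_0=Q_0$. With probability at least $1-2e^{-d}$,*
$$\log m\ge\log\pi(\mathcal E)-Q_0/2-D_0-d-\sqrt{2dE_0}.$$

**Proof.** Integrating out the last layer gives the log likelihood ratio
$$-\tfrac12Q-\tfrac d2\operatorname{tr}\psi(K)-\langle Z,M^*(I-S)\rangle+\tfrac12\big(\operatorname{tr}ZSZ^\top-d\operatorname{tr}S\big).$$
Restrict the remaining integral to $\mathcal E$ and apply Jensen's inequality. In the last two terms, $S$ is replaced by its prior average $S_0$ over $\mathcal E$, which is not random.

The linear term is Gaussian with variance at most $E_0$. It is at least $-\sqrt{2dE_0}$ with probability at least $1-e^{-d}$.

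For $w_i\ge0$ and independent standard Gaussians $z_i$, the sum $\sum w_i(z_i^2-1)$ is at least $-2(d\sum w_i^2)^{1/2}$ with probability at least $1-e^{-d}$ (Laurent and Massart, 2000, Lemma 1). Here $\sum w_i^2=d\|S_0\|^2\le2D_0$. So the last term is at least $-\sqrt{2dD_0}\ge-D_0/2-d$. ∎

**Lemma A.2** (Planting a low-rank signal). *Suppose there are no biases, $2r\le d$, $H\ge2d$ and $H\le\lambda\le d^C$. Let $M^*$ and $T$ have rank at most $r$ and norm at most $d^C$. Put $\Delta=t^2d^2+rH\log d$. Each bound below holds with probability at least $1-2e^{-d}$.*

*(a) For every $\alpha\in[0,1]$, $\ -\log m\le C(\operatorname{pen}(M^*)+\Delta)$.*

*(b) For $\alpha=1$, $\ -\log m\le\operatorname{pen}(M^*)+C(r\lambda+\Delta)$.*

*(c) For $\alpha=1$, $\ -\log m\le\mathcal J(T)+C(\sqrt{d\mathcal J(T)}+\Delta)$, where $\mathcal J(T)=\frac12\|T-M^*\|^2+\operatorname{pen}(T)$.*

**Proof.** Write a singular value decomposition as $\lambda^{(L-1)/2}TX^{-1}=UD^LV^\top$, with $D$ diagonal of size $r$. Then $\operatorname{pen}(T)=L\|D\|^2/2$.

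First let $\alpha=1$, and reserve $r$ units in each hidden layer. Give them incoming weights $DV^\top$ in the first layer, and connect successive reserved groups by $D$. Set all weights between reserved and unreserved units to zero. The unreserved units form an independent network of width at least $d$. Require that it satisfy (12) and Theorem 3.2 with $R^2=H$, which has probability at least $1/2$. Then
$$K=B^\top B+K_b,\qquad B=\lambda^{-(L-1)/2}D^{L-1}V^\top X,\qquad T=UDB,$$
where $\|PK_bP\|^2\le Ct^2d$.

The matrices $K$ and $PK_bP$ differ by a matrix of rank $O(r)$, and $\|K\|_\infty\le d^C$. Hence $d\operatorname{tr}\psi(K)\le C\Delta$. Since $K\succeq B^\top B$, the ridge regression identity gives
$$Q\le\min_A\big(\|M^*-AB\|^2+\|A\|^2\big)\le\|M^*-T\|^2+\|D\|^2.$$

Now let each of the at most $CrH$ prescribed weights vary within $d^{-C'}$ of its value. All weights are bounded by a power of $d$. For large $C'$, the three quantities in Lemma A.1 therefore change by at most 1. The resulting event has prior probability at least
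$$\exp\big(-(L-1)\|D\|^2/2-CrH\log d\big).$$
Lemma A.1 with $E_0=Q_0$ proves (c).

For (b), take $T=M^*$. We need a better value of $E_0$. The inequality $x\le1+x^{L-1}$, applied to $D^2/\lambda$, gives $D^2\preceq\kappa\lambda(I+BB^\top)$. So
$$M^*(I+B^\top B)^{-1}=UD(I+BB^\top)^{-1}B$$
has rank at most $r$ and operator norm at most $\sqrt{\kappa\lambda}$. In the linear case (12) gives $\|K_b\|_\infty\le Ct\le C$. Also,
$$(I+K)^{-1}=(I+B^\top B)^{-1}\big(I-K_b(I+K)^{-1}\big).$$
We may thus take $E_0=Cr\lambda$, and (b) follows.

For (a), take $T=M^*$ and use $\phi(z)-\phi(-z)=(1+\alpha)z$. Reserve $2r$ units per layer, with first-layer weights $\pm DV^\top$ and later blocks
$$\frac1{1+\alpha}\begin{pmatrix}D&-D\\-D&D\end{pmatrix}.$$
The readout $(1+\alpha)^{-1}(UD,\,-UD)$ reproduces $M^*$. The squared norms of these blocks sum to at most $C\|D\|^2$, and the argument for (c) applies. ∎

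**Lemma A.3** (Noise fills all directions). *Let $h$ be any $H\times d$ matrix with $H\ge2d$, let $\eta>0$, and let $Z$ be standard Gaussian. There is an absolute constant $c_0\in(0,1/2]$ such that, with probability at least $1/2$, $\|Z\|_\infty\le3\sqrt H$ and*
$$c_0(h^\top h+\eta^2HI)\preceq(h+\eta Z)^\top(h+\eta Z)\preceq10(h^\top h+\eta^2HI).$$

**Proof.** The event $\|Z\|_\infty\le3\sqrt H$ has probability tending to one. On it, the upper bound follows from the Cauchy–Schwarz inequality.

Put $T=(h^\top h+\eta^2HI)^{-1/2}$ and $A=(h+\eta Z)T$, so that $\|A\|_\infty\le4$ on this event. Fix a unit vector $v$ and a small $y>0$. If $\eta\sqrt H|Tv|\le1/6$, then on the same event $|Av|\ge\sqrt{35/36}-1/2>5y$. Otherwise $Av$ has independent Gaussian coordinates with standard deviation at least $1/(6\sqrt H)$, so $\mathbb P(|Av|\le5y)\le(Cy)^H$.

Take a union bound over a $y$-net of the sphere with at most $(3/y)^d$ points. Since $H\ge2d$, the failure probability is at most $(3C^2y)^d$, which is small for a small absolute $y$. Outside these events $s_d(A)\ge5y-4y=y$. Take $c_0=y^2$. ∎
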